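# Partial bundle methods with a cube-root evaluation bound for linearly constrained affine minimax problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many component function evaluations are needed to minimize the maximum of $m$ affine functions over a known polytope in $\mathbb R^n$. The components are 1-Lipschitz, the polytope lies in the unit ball, and the oracle is exact. We give a randomized partial bundle method that finds an $\varepsilon$-solution with $\tilde O(mn^{1/3})$ evaluations and $\tilde O(n^{10/3})$ subgradient calls, where $\tilde O$ hides powers of $\log(mn/\varepsilon)$. This is fewer evaluations per component than the $\sqrt n$ iteration bound of interior point methods. It is an oracle bound and not a running time bound. A second method solves one quadratic program per iteration and uses $\tilde O((m+\varepsilon^{-2})\varepsilon^{-1/2})$ evaluations and $\tilde O(\varepsilon^{-2})$ subgradient calls in every dimension. For $n\ge\varepsilon^{-2}$, $m\ge\varepsilon^{-4}$ and $\varepsilon$ below a fixed inverse power of $\log m$, we prove that the rate $m/\sqrt\varepsilon$ is optimal up to logarithmic factors. This lower bound covers all randomized methods that request subgradients for at most a small constant fraction of the components.

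**Keywords** Minimax problems, Partial bundle method, Oracle complexity, Linear programming, Lower bounds

## 1. Introduction

The subject of this paper is the problem

$$f^*=\min_{x\in X}f(x),\qquad f(x)=\max_{j\in J}f_j(x),\qquad f_j(x)=\langle g_j,x\rangle+h_j, \tag{1}$$

where $J=\{1,\dots,m\}$, $m\ge2$, $\|g_j\|\le1$, and $X$ is a known nonempty polytope in the unit ball of $\mathbb R^n$. The components are black boxes with real coefficients. An *evaluation* returns the exact value $f_j(y)$ for one chosen $j\in J$ and $y\in\mathbb R^n$. A *subgradient call* returns $(g_j,h_j)$ for one chosen $j$. For $0<\varepsilon<1$, an *$\varepsilon$-solution* is a point $x\in X$ with $f(x)\le f^*+\varepsilon$.

Problem (1) covers discrete Chebyshev approximation and the feasibility problem for large systems of linear inequalities. When $m$ is large, a bundle method needs the subgradients of only a few components, but it evaluates many components in order to find them.

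Gaudioso et al. [9] introduced the partial cutting-planes model to reduce this cost. Tang et al. [15] adapted it to linear constraints and simplified its descent test. They proved convergence for convex components and measured performance by the number of evaluations divided by $m$. Their evidence for the savings is numerical. This leaves the question of how small the ratio can be made.

For general convex components, Carmon et al. [4] and Asi et al. [2] obtained $\tilde O(m\varepsilon^{-2/3}+\varepsilon^{-2})$ evaluations, and the first term is optimal up to logarithms in high dimension [4]. For affine components, the method of Clarkson et al. [7] inspects $\tilde O(\varepsilon^{-2})$ coefficients per component. At high accuracy, Clarkson's method [6] makes $O(n)$ violation tests per constraint. The interior point method of Lee and Sidford [11] takes $\tilde O(\sqrt n)$ iterations, each involving all constraints. Sketches are used in [3, 5] to avoid recomputing all slacks, but they are built from all $m$ gradients.

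Our results for problem (1) are as follows.

(i) With probability at least $0.9$, an $\varepsilon$-solution can be found with $\tilde O(mn^{1/3})$ evaluations and $\tilde O(n^{10/3})$ subgradient calls (Theorem 2). The dependence on $1/\varepsilon$ is polylogarithmic. The bound is of interest when $m\gg n^{10/3}$.

(ii) In any dimension, $\tilde O((m+\varepsilon^{-2})\varepsilon^{-1/2})$ evaluations and $\tilde O(\varepsilon^{-2})$ subgradient calls suffice with the same probability (Theorem 1). Each iteration solves one quadratic program (QP).

(iii) Let $K=\min\{\varepsilon^{-1/2},n^{1/4},m^{1/8}\}$ and suppose that $K\ge C\ln^2m$. On a suitable polytope, every randomized method with at most $cm$ subgradient calls needs $\Omega(mK/\ln^2m)$ evaluations (Theorem 3). Here $c,C>0$ are absolute constants. In particular, the exponent $1/2$ in (ii) is optimal.

Both methods store a sketch of every component, and we do not claim that the first runs in polynomial time. The number of facets of the polytope in (iii) is not restricted. At high accuracy a gap remains between $n^{1/4}$ and $n^{1/3}$.

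Several ingredients are borrowed. The doubling of weights is due to Clarkson [6], and the QP is of level type [12]. Sketching with an error proportional to the movement of the iterate appears in [5]. Section 5 also uses volumetric spanners [10] and a dyadic search for large coordinates as in [8]. Its main new step is an entropy bound showing that the possible movements are spanned by vectors to which, on average, very few components are sensitive. The lower bound starts from a chain in the manner of Nemirovski [14] and uses an energy argument familiar from adaptive sensing [1].

Section 2 collects the tools. Sections 3 and 4 present and analyze the dimension-free method, Section 5 treats high accuracy, and Section 6 proves the lower bound. Section 7 concludes. The norm $\|\cdot\|$ is Euclidean, $t_+=\max\{t,0\}$, and $\Lambda=\log_2(2m)$. A Gaussian vector always means a standard one, and $\lambda\ge1$ is a confidence parameter.

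## 2. Preliminaries

### 2.1. The level problem

Let $x^\circ$ be the point of least norm in $X$. Then $f^*\in[f(x^\circ)-2,f(x^\circ)]$. For $\tau$ in this interval, the *level problem* is to find $x\in X$ with $f(x)\le\tau+2\varepsilon$, or to certify that $f^*>\tau$. By bisection, $O(\log(2/\varepsilon))$ level problems give a $3\varepsilon$-solution. It therefore suffices to solve level problems.

The *bundle* is a set $L\subseteq J$, and adding an index to it costs one subgradient call. Put

$$P(L)=\{x\in X: f_j(x)\le\tau,\ j\in L\}.$$

Both algorithms stop and report $f^*>\tau$ as soon as $P(L)$ is empty. This report is always correct.

### 2.2. Gaussian measurements

After $f_j(0)$ has been evaluated, each number $\langle g_j,u\rangle=f_j(u)-f_j(0)$ costs one evaluation.

**Lemma 1.** There is an absolute constant $C_0\ge1$ with the following property. Let $(\zeta_i,\gamma_i)$ be finitely many fixed pairs of vectors, and let $u_i$ be independent Gaussian vectors of matching dimensions. With probability at least $1-2e^{-\lambda}$,

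$$\Big|\sum_i\big(\langle\zeta_i,u_i\rangle\langle u_i,\gamma_i\rangle-\langle\zeta_i,\gamma_i\rangle\big)\Big|\le C_0\lambda\Big(\sum_i\|\zeta_i\|^2\|\gamma_i\|^2\Big)^{1/2}.$$

*Proof.* The summands are independent and centered, with subexponential norms $O(\|\zeta_i\|\|\gamma_i\|)$. Apply Bernstein's inequality [16, Theorem 2.8.1]. □

### 2.3. Sampling

We use two standard facts [13]. Halfspaces cut at most $(m+1)^{n+2}$ different subsets from $m$ points of $\mathbb R^{n+1}$. Any $N$ points of $\mathbb R^n$, counted with multiplicity, have a *centerpoint* in their convex hull: every closed halfspace containing it contains at least $N/(n+1)$ of the points.

Put $D=(n+2)\ln(m+1)+\lambda$. For weights $w_j>0$ and an integer $R\ge2$, the operation **Sample**$(w,R)$ adds each $j$ to $L$ independently with probability $\min\{1,RDw_j/m\}$.

**Lemma 2.** Start with $w_j=1$ and repeat the following $R$ times: run Sample$(w,R)$, choose any $x\in P(L)$, and double $w_j$ for some of the indices with $f_j(x)>\tau$. With probability at least $1-2Re^{-\lambda}$, no weight is doubled more than $\Lambda$ times, and the sampling adds at most $6R^2D$ indices in total.

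*Proof.* The sets $\{j:f_j(x)>\tau\}$ are cut by halfspaces from the points $(g_j,h_j)$. A sample misses a given set of weight greater than $m/R$ with probability at most $e^{-D}$. So, except with probability $e^{-\lambda}$, a repetition raises the total weight by at most $m/R$.

The total weight then never exceeds $2m$, which bounds the number of doublings. While it is at most $2m$, a sample has expected size at most $2RD$. By Chernoff's bound its size exceeds $6RD$ with probability at most $e^{-\lambda}$. □

## 3. The algorithm

The first method predicts each component from its value at the stability center and from an estimated gradient. It evaluates all components only when the center changes.

**Algorithm 1**

**Step 0. Initialization.** Put $T=\lceil\sqrt{6\Lambda/\varepsilon}\,\rceil$ and $q=\lceil C_0^2\lambda^2T\rceil$. Draw independent Gaussian vectors $u_{ji}$ and compute

$$\hat g_j=\frac1q\sum_{i=1}^q\langle g_j,u_{ji}\rangle u_{ji},\qquad j\in J.$$

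Set $L=\emptyset$, $w_j=1$, $x^0=x^\circ$ and $k=1$. Evaluate all components at $x^0$.

**Step 1. Trial point.** Solve the QP $y=\arg\min\{\|x\|^2:x\in P(L)\}$.

**Step 2. Screening.** If some $j\notin L$ satisfies

$$f_j(x^{k-1})+\langle\hat g_j,y-x^{k-1}\rangle>\tau+\varepsilon+\|y-x^{k-1}\|/\sqrt T,$$

add the smallest such $j$ to $L$ (*null step*) and return to Step 1.

**Step 3. Partial test.** Draw $\lceil2T\lambda\rceil$ independent indices with probabilities proportional to $w_j$, and evaluate them at $y$. If one has $f_j(y)>\tau+\varepsilon$, add the first such index to $L$ (*null step*) and return to Step 1.

**Step 4. Updating.** Set $x^k=y$ and evaluate all components there. Double $w_j$ whenever $f_j(x^k)>\tau+\varepsilon$. If $k<T$, increase $k$ and return to Step 1.

**Step 5. Averaging.** Return the average $\bar x$ of those $x^k$, $1\le k\le T$, for which $\|x^k-x^{k-1}\|^2\le2/T$.

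**Remark 1.** Screening costs no evaluations. It limits how badly a component can be violated at a center, and the weights limit how often it is violated.

## 4. Global convergence and complexity

**Lemma 3.** Algorithm 1 makes at most $\varepsilon^{-2}+1$ null steps if every null step adds an index with $f_j(y)>\tau+\varepsilon$. In all cases $\sum_k\|x^k-x^{k-1}\|^2\le1$.

*Proof.* The sets $P(L)$ decrease. So if $y$ is $x^0$ or a trial point, and $y'$ is a later trial point, then

$$\|y'\|^2\ge\|y\|^2+\|y'-y\|^2.$$

This gives the second claim. If $f_j(y)>\tau+\varepsilon$ and $j$ is added to $L$, the next trial point is at distance greater than $\varepsilon$ from $y$. This gives the first. □

The trial points depend on the estimates $\hat g_j$, so Lemma 1 does not apply directly. Put $Q=T+\lceil\varepsilon^{-2}\rceil+2$.

**Lemma 4.** With probability at least $1-2mQe^{-\lambda}$, at each of the first $Q$ trial points and for all $j\notin L$,

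$$|\langle\hat g_j-g_j,y-x^{k-1}\rangle|\le\|y-x^{k-1}\|/\sqrt T. \tag{2}$$

*Proof.* Fix $j$. Consider a second run, with the same random choices, in which Step 2 ignores $j$. This run is independent of $\hat g_j$. By Lemma 1 with $\zeta_i=g_j$ and $\gamma_i=(y-x^{k-1})/q$, inequality (2) fails at any one of its trial points with probability at most $2e^{-\lambda}$.

The two runs have the same trial points and centers up to and including the trial point at which $j$ enters $L$ in the true run. A union bound completes the proof. □

**Theorem 1.** Algorithm 1, combined with bisection, finds an $\varepsilon$-solution of (1) with probability at least $0.9$. It uses $\tilde O((m+\varepsilon^{-2})\varepsilon^{-1/2})$ evaluations and $O(\varepsilon^{-2}\log(2/\varepsilon))$ subgradient calls. The hidden factors do not depend on $n$.

*Proof.* Take $\lambda$ to be a large multiple of $\ln(m/\varepsilon)$, and assume the event of Lemma 4. Every null step then adds an index with $f_j(y)>\tau+\varepsilon$. By Lemma 3 the run ends before $Q$ trial points. It makes at most $m(q+T+2)+Q\lceil2T\lambda\rceil$ evaluations. Runs that exceed these counts are aborted.

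Suppose that the indices with $f_j(y)>\tau+\varepsilon$ carry more than a fraction $1/(2T)$ of the weight. Then Step 3 misses them with probability at most $e^{-\lambda}$. So, except with probability $Qe^{-\lambda}$, the total weight stays below $m(1+1/(2T))^T\le2m$. Each component therefore exceeds $\tau+\varepsilon$ at no more than $\Lambda$ of the centers $x^1,\dots,x^T$.

By Lemma 3, at least $T/2$ centers enter the average. Each of them passed Step 2, so (2) gives

$$f_j(x^k)\le\tau+\varepsilon+2\|x^k-x^{k-1}\|/\sqrt T\le\tau+\varepsilon+2\sqrt2/T$$

for all $j$. Hence $f_j(\bar x)\le\tau+\varepsilon+4\sqrt2\,\Lambda/T^2\le\tau+2\varepsilon$. Now apply Section 2.1 with $\varepsilon/3$ in place of $\varepsilon$. □

## 5. Improvement to high accuracy

We now measure the error of each component relative to its own slack. The method works in phases, each of which reduces a gap $\Delta$ by the factor $3/4$.

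### 5.1. Recording a component

Let $d_1,\dots,d_b\in\mathbb R^n$ be a block of vectors, let $\theta>0$, and put $\zeta_i=\langle g_j,d_i\rangle$. Any linear combination of the $\zeta_i$ costs one evaluation. To *record $j$ on the block at resolution $\theta$*, apply the following rule to the interval $I=\{1,\dots,b\}$.

- If $|I|=1$, measure $\zeta_I$ and set $\hat\zeta_I=\zeta_I$.
- Otherwise average $\langle\zeta_I,u\rangle^2$ over $\lceil4C_0^2\lambda^2\rceil$ fresh Gaussian vectors $u$. If the average exceeds $\theta^2/2$, apply the rule to both halves of $I$. If not, set $\hat\zeta_I=\langle\zeta_I,u\rangle u$ for one more fresh Gaussian vector $u$.

Call the recording *accurate* if every average is within $\|\zeta_I\|^2/2$ of $\|\zeta_I\|^2$. By Lemma 1, a recording is accurate with probability at least $1-2be^{-\lambda}$.

**Lemma 5.** In an accurate recording, every final interval with $|I|>1$ has $\|\zeta_I\|\le\theta$. The number of evaluations is

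$$O\Big(\lambda^2\Big[1+\log(2b)\sum_{i=1}^b\min\{1,\zeta_i^2/\theta^2\}\Big]\Big).$$

*Proof.* The first claim follows from the stopping rule. An interval that is split has $\|\zeta_I\|^2>\theta^2/3$, so it contributes at least $1/3$ to the displayed sum. Intervals of the same depth are disjoint, and there are $O(\log(2b))$ depths. □

### 5.2. The method

Put

$$\ell=\ln(3/\varepsilon),\quad T=\lceil n^{1/3}+6\ell\rceil,\quad \rho=24\ell/T,\quad N=\lfloor(n+1)\Lambda\rfloor+1,\quad A=16C_0\lambda\Lambda.$$

Let $S$ be a multiset of $\lceil32T^2D\rceil$ independent uniform indices. Write $E_S$ and $E_J$ for averages over $j\in S$ and $j\in J$.

A phase has a gap $\Delta>\varepsilon$ and a reference point $z\in X$. Define

$$s_j(x)=\tau+2\Delta-f_j(x),\qquad r_j(x)=\frac{s_j(x)}{s_j(z)},\qquad \psi(x)=E_S\Big[-\ln r_j(x)+\frac{r_j(x)\ln r_j(x)}{5\ell}\Big].$$

We shall maintain $S\subseteq L$ and the invariant

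$$f(z)\le\tau+\Delta,\qquad E_S\,r_j(x)\le4\quad\text{for all }x\in P(L). \tag{3}$$

Thus $s_j(z)\ge\Delta$ for all $j$, and $s_j\ge2\Delta$ on $P(L)$ for $j\in S$. All unspecified choices below follow fixed deterministic rules.

**Algorithm 2**

**Step 0. Initialization.** Draw $S$. Set $L=S$, $z=x^\circ$ and $\Delta=2$.

**Step 1. New phase.** If $\Delta\le\varepsilon$, return $z$. Otherwise let $x^0$ minimize $\psi$ on $P(L)$, and evaluate all components at $z$ and $x^0$. Set $\alpha_0=\psi(x^0)$, $\omega_0=\varepsilon/3$, $w_j=1$ and $k=1$. Start a new list of *directions* $d_i$, consisting of the $n$ coordinate vectors multiplied by $\varepsilon$.

**Step 2. Covering.** Run Sample$(w,T)$. For $x\in P(L)$ put

$$\omega(x)=\min\Big\{1,\ 2\omega_{k-1},\ \frac{\rho}{\psi(x)-\alpha_{k-1}}\Big\},\qquad d(x)=\omega(x)(x-x^{k-1}),$$

where $\rho/0=\infty$. Let $M=\sum_id_id_i^{\top}$. While some $x\in P(L)$ has $d(x)^{\top}M^{-1}d(x)>1$, append $d(x)$ to the list and update $M$.

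**Step 3. Recording.** For every $j$ put

$$W_j=Ts_j(z)+\max_{0\le i<k}\omega_i\,s_j(x^i)_+ .$$

Record $j$ at resolution $W_j/A$ on the block of directions not yet recorded, if there are any. Let $\hat\zeta^j$ be the concatenation of all its records in this phase.

**Step 4. Null steps.** Set $w'_j=1$ for all $j$. For $t=1,\dots,N$, do the following.

(a) Run Sample$(w',N)$ and let $y^t$ minimize $\psi$ on $P(L)$.

(b) Put $\gamma_i=d_i^{\top}M^{-1}d(y^t)$. Double $w'_j$ for each $j\notin L$ with

$$\omega(y^t)\big(f_j(x^{k-1})-\tau\big)+\langle\hat\zeta^j,\gamma\rangle>\frac{W_j}{16\Lambda}. \tag{4}$$

**Step 5. Updating.** Let $x^k$ be a centerpoint of $y^1,\dots,y^N$. Set $\alpha_k=\psi(y^1)$ and $\omega_k=\omega(y^N)$. Evaluate all components at $x^k$, and double $w_j$ whenever $f_j(x^k)>\tau$. If $k<T$, increase $k$ and return to Step 2.

**Step 6. Averaging.** Put $\bar x=\sum_{k=1}^T\omega_kx^k\big/\sum_{k=1}^T\omega_k$. Replace $z$ by $(z+\bar x)/2$ and $\Delta$ by $3\Delta/4$. Return to Step 1.

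We call one execution of Steps 2–5 a *round*. Invariant (3) holds initially, because $f(x^\circ)\le\tau+2$ and $r_j(x)\le2$ on $X$. The next four lemmas concern a phase that starts with (3).

### 5.3. Analysis of a phase

Define

$$H(x,y)=E_S\frac{(r_j(x)-r_j(y))^2}{r_j(x)+r_j(y)}.$$

**Lemma 6.** For $0\le k\le T$, and for every $x$ that lies in $P(L)$ after $x^k$ has been computed,

$$E_S\frac{s_j(x)}{s_j(x^k)}\le2,\qquad H(x,x^k)\le10\ell\,(\psi(x)-\alpha_k). \tag{5}$$

Moreover, in a completed phase $\sum_{k=1}^T\omega_k\ge T/2$.

*Proof.* Since $|s_j(x)-s_j(z)|\le2$, we have $\varepsilon/3\le r_j(x)\le3/\varepsilon$ for $j\in S$ and $x\in P(L)$. By (3), $E_S[r_j\ln r_j]$ lies in $[-1/e,4\ell]$. So on $P(L)$ the entropy term of $\psi$ varies by at most $1$, and $\psi$ varies by at most $3\ell$.

Let $y$ minimize $\psi$ on the current $P(L)$, and let $x\in P(L)$. Then $\langle\nabla\psi(y),x-y\rangle\ge0$. The logarithmic term contributes $1-E_S[s_j(x)/s_j(y)]$ to this derivative. By convexity, the entropy term contributes at most $1$. Hence $E_S[s_j(x)/s_j(y)]\le2$.

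Next, since $(r\ln r)''=1/r$, we have

$$r'\ln r'-r\ln r-(1+\ln r)(r'-r)\ge\frac{(r'-r)^2}{2(r+r')}.$$

Together with the optimality of $y$ and the convexity of $-\ln$, this gives $\psi(x)-\psi(y)\ge H(x,y)/(10\ell)$.

Both left sides in (5) are convex in $x^k$. The point $x^k$ is a convex combination of such minimizers $y$, all with $\psi(y)\ge\alpha_k$. This proves (5).

Let $\delta_k=\psi(y^N)-\alpha_{k-1}$ in round $k$. The minimum of $\psi$ never decreases during the phase, and each $\delta_k$ spans at most two rounds. So $\sum_k\delta_k\le6\ell$, and $\sum_k\delta_k/\rho\le T/4$.

Unrolling the definition of $\omega_k$ shows that $\omega_k<1$ only if $2^k<3/\varepsilon$, or $2^{k-i}<\delta_i/\rho$ for some $i\le k$. The first condition holds for at most $\ell/\ln2\le T/4$ values of $k\ge1$. For each $i$, the second holds for at most $\delta_i/\rho$ values of $k$. Thus $\omega_k=1$ in at least $T/2$ rounds. □

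From now on $\lambda$ is a sufficiently large multiple of $\ln(mn/\varepsilon)$. An event holds *with high probability* if it fails with probability at most $e^{-\lambda}$ times a fixed polynomial in $m$, $n$ and $1/\varepsilon$.

**Lemma 7.** With high probability, all recordings are accurate, the phase makes $\tilde O(n^{10/3})$ subgradient calls, and the following hold for every $j$.

(a) The inequality $f_j(x^k)>\tau$ holds for at most $\Lambda$ values of $k\in\{1,\dots,T\}$.

(b) In each round, $\omega_k(f_j(x^k)-\tau)\le W_j/(8\Lambda)$.

*Proof.* In Step 4 we have $d(y^t)=\sum_i\gamma_id_i$ and $\|\gamma\|^2=d(y^t)^{\top}M^{-1}d(y^t)\le1$. Put $\zeta^j_i=\langle g_j,d_i\rangle$. We claim that, with high probability, whenever $j\notin L$,

$$|\langle\hat\zeta^j-\zeta^j,\gamma\rangle|\le W_j/(16\Lambda). \tag{6}$$

Fix an index $j$ that is outside $L$ at the start of the phase. Run the phase again with the same random choices, but never add $j$ to $L$. The sampling probability of an index depends only on its own weight. So in the second run the directions, the vectors $\gamma$ and the numbers $W_j$ are independent of the Gaussian vectors used to record $j$.

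Condition on these quantities and on the splitting tests. There are polynomially many directions (see the first paragraph of the proof of Lemma 9, which is deterministic), so the tests are accurate with high probability. Since $W_j$ is nondecreasing, Lemma 5 gives $\|\zeta^j_I\|\le W_j/A$ on every final interval not measured exactly. Lemma 1 then bounds the error by $C_0\lambda W_j/A$, which is (6). The two runs agree until $j$ enters $L$ in the true run, so the claim follows by a union bound.

By (6), the left side of (4) is within $W_j/(16\Lambda)$ of $\omega(y^t)(f_j(y^t)-\tau)$. Hence $w'_j$ is doubled only if $f_j(y^t)>\tau$. If it is not doubled, then

$$\omega(y^t)(f_j(y^t)-\tau)\le W_j/(8\Lambda). \tag{7}$$

This also holds for $j\in L$.

By Lemma 2, $w'_j$ is doubled at most $\Lambda$ times in a round. The set $\{x:f_j(x)\ge f_j(x^k)\}$ contains at least $N/(n+1)>\Lambda$ of the points $y^t$, so (7) holds for one of them. Since $\omega_k\le\omega(y^t)$, claim (b) follows.

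The point $x^k$ satisfies all constraints sampled in Step 2. So Lemma 2 applied to $w$ gives (a). The same lemma bounds the number of subgradient calls by $6(TN^2+T^2)D=\tilde O(n^{10/3})$. □

**Lemma 8.** On the event of Lemma 7, Step 6 preserves (3).

*Proof.* Fix $j$. Put $e_k=\omega_k(\tau-f_j(x^k))$ and $e^*=\max_{1\le k\le T}(e_k)_+$. We have

$$\omega_0s_j(x^0)_+\le\tfrac{\varepsilon}{3}(s_j(z)+2)\le s_j(z),\qquad \omega_ks_j(x^k)=e_k+2\Delta\omega_k\le e^*+2s_j(z)\quad(k\ge1).$$

So $W_j\le(T+2)s_j(z)+e^*$ throughout the phase. By Lemma 7, at most $\Lambda$ of the $e_k$ are negative, and

$$\sum_{k=1}^Te_k\ge e^*-\frac{(T+2)s_j(z)+e^*}{8}\ge-\frac{Ts_j(z)}4 .$$

Lemma 6 now gives $f_j(\bar x)-\tau\le s_j(z)/2$. For $z^+=(z+\bar x)/2$ we obtain

$$f_j(z^+)-\tau\le\frac{2\Delta-s_j(z)}2+\frac{s_j(z)}4\le\frac{3\Delta}4 .$$

The new slacks are $s_j^+=s_j-\Delta/2$. Thus $s_j^+\le s_j$ and $s_j^+(z^+)\ge s_j(\bar x)/2$. For $x\in P(L)$, convexity and (5) give

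$$E_S\frac{s_j^+(x)}{s_j^+(z^+)}\le2E_S\frac{s_j(x)}{s_j(\bar x)}\le4. \qquad\square$$

It remains to count evaluations. Consider the subsets of $J$ of the form $(B_1\cap B_2)\cup(B_3\cap B_4)$, where each $B_i$ is cut by a halfspace from the points $(g_j,h_j)$. There are at most $(m+1)^{4(n+2)}$ of them. For a set of density at least $T^{-2}$, Chernoff's bound shows that its density in $S$ is less than half as large with probability at most $e^{-|S|/(8T^2)}\le e^{-4D}$. So, with high probability, all these sets $B$ satisfy

$$E_J\mathbf 1_B\le2E_S\mathbf 1_B+T^{-2}. \tag{8}$$

**Lemma 9.** If (8) holds and all recordings are accurate, the phase makes $\tilde O(m(T+n/T^2))$ evaluations.

*Proof.* Each appended direction has norm at most $2$ and more than doubles $\det M$. If $b$ directions are appended, then $2^b\le(1+4b/\varepsilon^2)^n$. Hence $b=O(n\ln(2n/\varepsilon))$.

Consider a direction $d=d(x)$ appended in round $k$. Put

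$$V_j=Ts_j(z)+\omega_{k-1}s_j(x^{k-1})_+\le W_j,\qquad \chi_j=\min\{1,\langle g_j,d\rangle^2/V_j^2\}.$$

For $j\in S$, let

$$a=|\langle g_j,d\rangle|/s_j(z)=\omega(x)\,|r_j(x)-r_j(x^{k-1})|,\qquad v=V_j/s_j(z)\ge T.$$

Since $\omega(x)\le2\omega_{k-1}$, we have $\omega(x)r_j(x^{k-1})\le2v$. Therefore

$$\omega(x)\frac{(r_j(x)-r_j(x^{k-1}))^2}{r_j(x)+r_j(x^{k-1})}\ge\frac{a^2}{4v+a}\ge\frac v5\min\Big\{1,\frac{a^2}{v^2}\Big\}\ge\frac T5\chi_j .$$

Average over $S$, and use (5) and the definition of $\omega(x)$. This gives

$$E_S\chi_j\le\frac5T\,\omega(x)H(x,x^{k-1})\le\frac{50\ell\rho}{T}=\frac{1200\ell^2}{T^2}.$$

For $0<t<1$, the set $\{j:\chi_j>t\}$ is covered by (8), because $V_j$ is the maximum of two affine functions of $(g_j,h_j)$. Integrating over $t$ gives $E_J\chi_j=O(\ell^2/T^2)$.

The direction $d$ contributes at most $A^2\chi_j$ to the sum in Lemma 5. The $n$ initial directions together contribute at most $A^2$, since $W_j\ge\varepsilon$. There are at most $T$ blocks, so all recordings cost $\tilde O(m(T+n/T^2))$ evaluations. Steps 1 and 5 cost $O(mT)$, and Step 4 costs none. □

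**Theorem 2.** With probability at least $0.9$, Algorithm 2 combined with bisection finds an $\varepsilon$-solution of (1) using $\tilde O(mn^{1/3})$ evaluations and $\tilde O(n^{10/3})$ subgradient calls. The hidden factors are polynomial in $\log(mn/\varepsilon)$.

*Proof.* There are $O(\ell)$ level problems, each with $O(\ell)$ phases. By a union bound, (8) and the events of Lemma 7 hold throughout with probability at least $0.9$. Lemma 8 then shows inductively that (3) holds, so every level problem is solved. Lemmas 7 and 9 give the counts, since $T+n/T^2=\tilde O(n^{1/3})$ and $|S|=\tilde O(n^{5/3})$. □

**Remark 2.** A subgradient call can be replaced by $n+1$ evaluations. So $\tilde O(mn^{1/3}+n^{13/3})$ function values alone suffice, whereas determining all the components takes $(n+1)m$.

## 6. A lower bound

The bound below allows any adaptive choice of components and points, unlimited storage and unlimited computation.

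**Theorem 3.** There are absolute constants $c,C>0$ with the following property. Suppose that

$$K=\min\{\varepsilon^{-1/2},n^{1/4},m^{1/8}\}\ge C\ln^2m.$$

Then there is a polytope $X$ in the unit ball of $\mathbb R^n$ such that every randomized algorithm with at most $cmK/\ln^2m$ evaluations and at most $cm$ subgradient calls returns an $\varepsilon$-solution with probability less than $1/2$ on some instance of (1).

### 6.1. The instance

Let $C_1$ be a large absolute constant, and let $c_1>0$ be small in terms of $C_1$. Put

$$\Gamma=\lceil\ln m\rceil,\qquad T=\lfloor c_1K/\Gamma\rfloor,\qquad \nu=\frac1{16T^{3/2}\sqrt\Gamma}.$$

If $C$ is large, then $T\ge16\Gamma$ and $\lceil C_1T^4\Gamma^3\rceil\le K^4\le\min\{n,\sqrt m\}$. Unused coordinates can be set to zero. So we assume that $n=\lceil C_1T^4\Gamma^3\rceil$ and $m\ge n^2$.

Fix unit vectors $p_1,\dots,p_m\in\mathbb R^n$ with two properties:

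- $|\langle p_v,p_w\rangle|\le T^{-2}$ for $v\ne w$;
- any $n$ of them form a matrix whose squared operator norm is $O(\Gamma)$.

Independent random sign vectors divided by $\sqrt n$ have both properties with positive probability. The first follows from Hoeffding's inequality. For the second, an $n\times n$ sign matrix has norm $O(\sqrt n+t)$ except with probability $2e^{-t^2}$ [16, Theorem 4.4.5]. Take $t^2=2n\Gamma$ and a union bound over at most $m^n$ subsets.

Define

$$X=\Big\{\sum_v\mu_vp_v:\ \mu\in[0,1]^m,\ \mu_1=1,\ \sum_v\mu_v\le T\Big\}.$$

For $x\in X$ and any such representation,

$$|\langle p_v,x\rangle-\mu_v|\le1/T,\qquad \|x\|^2\le2T. \tag{9}$$

Let $a,b$ be uniform permutations of $\{1,\dots,m\}$ and let $\xi_j$ be Gaussian vectors, all independent. Put

$$f_j(x)=\langle g_j,x\rangle,\qquad g_j=p_{a(j)}-p_{b(j)}+\nu\xi_j .$$

We regard component $j$ as an arc from the vertex $a(j)$ to the vertex $b(j)$. Define the path $v_0=1$, $j_t=a^{-1}(v_t)$, $v_{t+1}=b(j_t)$, and put $t_0=\lfloor T/10\rfloor$.

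**Lemma 10.** With probability at least $0.99$, the following hold. The vertices $v_0,\dots,v_T$ are distinct, and $\|g_j\|\le G:=2+2\nu\sqrt n$ for all $j$. Every $x\in X$ with $f(x)\le f^*+1/T$ has $\mu_{v_t}\ge1/4$ for all $t\le t_0$, in any representation.

*Proof.* Distinctness fails with probability $T/m$. Assume that it holds, and put $x^*=\sum_{t<T}(1-t/T)p_{v_t}\in X$. Gaussian tail bounds show that, except with probability $(T+2)/m$,

$$\|\xi_j\|\le2\sqrt n,\qquad \langle\xi_j,x^*\rangle\le2\sqrt{2T\Gamma},\qquad \Big\langle\sum_{i<t}\xi_{j_i},p_v\Big\rangle\ge-2\sqrt{T\Gamma}$$

for all $j$, all $v$ and all $t\le T$.

The coefficients of $x^*$ drop by at most $1/T$ along any arc. By (9), $f^*\le f(x^*)\le4/T$.

Now suppose that $f(x)\le5/T$. Summing over the first $t$ arcs of the path gives

$$\frac{5t}T\ge\langle p_{v_0}-p_{v_t},x\rangle-2\nu T\sqrt{T\Gamma}\ge1-\mu_{v_t}-\frac2T-\frac18 .$$

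For $t\le t_0$ and $T\ge16$, this implies $\mu_{v_t}\ge1/4$. □

Dividing $X$ by $\sqrt{2T}$ and the gradients by $G=O(\sqrt T\,\Gamma)$ gives the normalization of (1). The accuracy $1/T$ becomes $\Omega(1/(T^2\Gamma))$, which is at least $\varepsilon$ when $c_1$ is small.

We continue with the unscaled instance. Put $c_0=10^{-5}$, and fix a deterministic algorithm with at most $c_0mT/\Gamma$ evaluations and $c_0m$ subgradient calls. It suffices to show that it succeeds with probability at most $0.15$ on the random instance.

### 6.2. A more generous oracle

To *open* a component is to disclose $a(j)$, $b(j)$ and $\xi_j$. Initially all components are closed. For a closed component $j$, let $U_j$ be the span of its evaluation points, and let $\Pi_j$ be the orthogonal projection onto $U_j$. These are frozen when $j$ is opened.

Put $\kappa=(96\Gamma)^{-1/2}$. Call a vertex $v$ *exposed in $j$* if $\|\Pi_jp_v\|>\nu\kappa$. The oracle acts by the following steps.

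1. If a closed component receives a subgradient call or its $(T+1)$-st evaluation, open it. Call this a *blind* opening.
2. At any other evaluation of a closed component $j$, first enlarge $U_j$. If $a(j)$ or $b(j)$ is now exposed in $j$, open $j$, and call this a *hit*. Otherwise return the value.
3. As soon as a vertex is exposed in more than $m/8$ components, open its outgoing and incoming arcs, one at a time.

This oracle gives at least as much information as the original one.

Fewer than $n$ vertices are exposed in any component. Otherwise $n$ of them would satisfy

$$n\nu^2\kappa^2<\sum_v\|\Pi_jp_v\|^2=O(\Gamma\dim U_j)=O(\Gamma T),$$

which is false for large $C_1$. Hence rule 3 opens at most $16n$ components. There are at most $2c_0m$ blind openings.

For a closed component $j$ and vertices $v,w$ not exposed in it, put

$$\mathcal L_j(v,w)=\exp\Big(\frac{\langle\Pi_jg_j,\,p_v-p_w\rangle-\frac12\|\Pi_j(p_v-p_w)\|^2}{\nu^2}\Big).$$

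Put $\mathcal L_j(v,w)=0$ if either vertex is exposed in $j$.

Given the transcript, the pair $(a,b)$ agrees with the opened arcs and has probability proportional to $\prod_{j\text{ closed}}\mathcal L_j(a(j),b(j))$. Indeed, after orthonormalizing the evaluation points of each component, every new answer contains a fresh Gaussian variable, and multiplying their densities gives this formula.

Call a transcript *regular* if three conditions hold:

- all nonzero values $\mathcal L_j(v,w)$ lie in $[1/2,2]$;
- there have been at most $nT$ hits;
- no $\Gamma$ distinct blindly opened arcs follow one another head to tail.

**Lemma 11.** Put $\beta=32/m$. Given a regular transcript, for every closed $j$ and every $v$,

$$\Pr(a(j)=v\mid b)\le\beta,\qquad \Pr(b(j)=v\mid a)\le\beta. \tag{10}$$

With probability at least $0.99$, the transcript is regular after every step.

*Proof.* A regular transcript leaves at least $7m/8$ components closed. Fix $b$ and a possible $a$ with $a(j)=v$. The vertex $v$ is exposed in at most $m/8+1$ components. So there are at least $m/2$ closed components $j'\ne j$ such that $v$ is not exposed in $j'$ and $a(j')$ is not exposed in $j$.

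Exchanging $a(j)$ and $a(j')$ reduces the probability by a factor of at most $16$. The original permutation can be recovered from the new one. Hence $\Pr(a(j)=v\mid b)\cdot(m/2)/16\le1$. The proof for $b$ is the same.

For the last claim, stop the process at the first irregular transcript. We bound the failure probability of each condition.

*Likelihoods.* Given $(a,b)$, the process $Z_{jv}=\langle\Pi_j\xi_j,p_v\rangle/\nu$, stopped before $v$ is exposed in $j$ or $j$ is opened, is a martingale. Its increments are conditionally Gaussian, with total variance at most $\kappa^2$. Thus

$$\Pr(\sup|Z_{jv}|>1/4)\le2e^{-1/(32\kappa^2)}\le2m^{-3}.$$

The true endpoints of a closed arc are not exposed in it. So, except with probability $2/m$, every nonzero likelihood satisfies $|\ln\mathcal L_j(v,w)|\le6\kappa^2+1/2<\ln2$.

*Hits.* By (10), an evaluation is a hit with probability at most $2n\beta$. The expected number of hits is at most $64c_0nT$. So there are more than $nT$ with probability at most $64c_0$.

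*Consecutive blind arcs.* Fix an ordered list of $\Gamma$ distinct positions in the sequence of blind openings. The corresponding arcs follow one another only if $\Gamma-1$ equalities between endpoints hold. Test each equality when the later of its two arcs is opened. By (10), each test contributes a factor of at most $\beta$, also when both endpoints of one arc are tested together. The total probability is at most $(2c_0m)^\Gamma\beta^{\Gamma-1}\le1/m$.

These three bounds sum to less than $0.01$. □

### 6.3. Proof of Theorem 3

Let $F$ be the least $t$ for which $j_t$ is closed. The transcript determines $v_F$. Stop the process if the transcript becomes irregular or if $F\ge t_0$. An *advance* is a step that opens $j_F$.

Call a vertex *marked* if it is exposed in more than $m/16$ components, or if its outgoing arc was opened by rule 2 or 3. A regular transcript has at most $16n+nT+16n\le3nT$ marked vertices.

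Call a vertex *dangerous* if a possibly empty path of blindly opened arcs leads from it to a marked vertex. The set of dangerous vertices only grows, and it has at most $3nT\Gamma$ elements.

By (10), conditioning first on $a$, any given vertex equals $b(j_F)$ with probability at most $\beta$. Apply this bound to each pair consisting of a value of $F$ and a dangerous vertex, at the first time the pair occurs. The probability that $b(j_F)$ is ever dangerous is then at most $3nT^2\Gamma\beta\le0.01$.

Exclude this event and the exceptional events of Lemmas 10 and 11. At an advance, the path from $b(j_F)$ passes through fewer than $\Gamma$ open arcs, all of them blind. It ends at a vertex that was unmarked before the step. So each advance raises $F$ by at most $\Gamma$, and the new vertex $v_F$ is exposed in at most $m/16+1$ components.

An advance by rule 3 requires $v_F$ itself to be exposed in more than $m/8$ components, since $b(j_F)$ is unmarked. This takes at least $m/17$ evaluations since the previous advance, or since the start. So there are at most $17c_0T/\Gamma$ such advances.

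An advance by rule 1 or 2 requires a query to the component $j_F$. By (10), each query has this property with probability at most $\beta$. The expected number of these advances is at most

$$\beta\,(c_0mT/\Gamma+c_0m)\le64c_0T/\Gamma .$$

With probability at least $0.9$ there are at most $640c_0T/\Gamma$ of them.

Therefore, except with probability $0.13$, the algorithm ends with a regular transcript and $F\le657c_0T<t_0$.

Fix a representation of its output. At most $4T$ vertices have $\mu_v\ge1/4$. By Lemma 10, success requires $v_{F+1}=b(j_F)$ to be one of them. By (10), this has probability at most $4T\beta\le0.01$.

The success probability is thus at most $0.14$. Averaging over the random seed of a randomized algorithm, and discarding the instances that violate the norm bound of Lemma 10, proves the theorem. □

## 7. Conclusions

For affine components, partial evaluation with screening needs $\tilde O(n^{1/3})$ evaluations per component at high accuracy, together with $\tilde O(n^{10/3})$ subgradient calls. When $n\ge\varepsilon^{-2}$, $m\ge\varepsilon^{-4}$ and $\varepsilon^{-1/2}\ge C\ln^2m$, Theorems 1 and 3 determine the worst-case number of evaluations per component, among methods with at most $cm$ subgradient calls. It is $\varepsilon^{-1/2}$ up to logarithmic factors. We have not determined the high-accuracy exponent, which lies between $1/4$ and $1/3$. We also leave open whether the bound of Theorem 2 can be attained in polynomial time.
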